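# Exact minimax risk in the Weibull model under a known Gaussian copula

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a Weibull type distribution with tail index $\theta$, whose bias function is bounded by a decreasing function $b$, regularly varying with index $-r$. For $n$ independent observations, the minimax error in estimating $\theta$ is $b(\log n)$. We study how far this result extends to observations with a known Gaussian copula, without stationarity or mixing. If the expected maximum $w_n$ of the latent Gaussian vector tends to infinity, the minimax risk is asymptotically at least $b(w_n^2/2)$. This bound is attained for all correlation matrices when $r<1/2$. It is attained for all $r$ when their eigenvalues are bounded away from zero and the scale of $F$ is normalized. For the same matrices, a free scale and $r>1/2$, the constant can rise from $1$ to an explicit maximal value, equal to $3+2\sqrt2$ for $r=1$. The main tool is that the ranks of such a Gaussian vector determine its non-extreme coordinates, up to a common shift and a polynomially small error.

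**Keywords:** Weibull tail index; Minimax risk; Gaussian copula; Strong dependence; Ranks.

**MSC2020 Subject Classification:** primary 62G32; 62G20; secondary 60G15; 62C20.

## 1 Introduction

Let $F$ be a continuous distribution function on $(0,\infty)$ and let $q(s)=F^\leftarrow(1-e^{-s})$ be the inverse of its cumulative hazard. Assume that

$$q(s)=q(1)\exp\int_1^s\frac{\theta+\eta(x)}{x}\,dx,\qquad s\ge1,\tag{1}$$

where $\theta>0$ is the Weibull tail index and the bias function $\eta$ vanishes at infinity. Estimators of $\theta$ are studied in Girard [2004] and Diebolt et al. [2008], and lower bounds in Beirlant et al. [2006]. Mercadier and Soulier [2011] considered the class where $|\eta|\le b$ and $q(1)=1$. They identified $b(\log n)$, with constant one, as the minimax error for $n$ independent observations. Drees [1998] had found a similar agreement of constants for the extreme value index.

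Tail estimation from dependent data is usually studied under mixing conditions. See Drees [2003], and Zeevi and Glynn [2004], who obtain minimax rates for an exponential decay parameter. Strong dependence raises a different problem, because the empirical tail need not be close to the true one. For instance, when the condition of Berman [1964] fails, the extremes of a stationary Gaussian sequence may carry a common random shift [Mittal and Ylvisaker, 1975]. We know of no exact minimax constant for $\theta$ in such a setting.

In this note the observations are

$$X_i=q(\Lambda(Z_i)),\quad 1\le i\le n,\qquad \Lambda=-\log\bar\Phi,$$

where $\bar\Phi$ is the standard Gaussian tail function, $Z\sim\mathbf N(0,\Sigma_n)$, and $\Sigma_n$ is a known correlation matrix. Each $X_i$ has distribution $F$. We assume throughout that

$$w_n=\mathbb E\max_{i\le n}Z_i\to\infty .$$

Section 2 gives the lower bound $b(w_n^2/2)$ and shows that, when $b$ decays fast enough, a strictly larger constant may be unavoidable. Section 3 gives matching upper bounds, either for slowly decaying $b$ or for matrices with eigenvalues bounded away from zero. The second case requires reconstructing $Z$ from its ranks. With independent replicates this is done by normal scores, see e.g. Hoff et al. [2014], but here only one realization is available. Section 4 treats exchangeable, clustered and stationary samples. The proofs are in Section 5.

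## 2 Lower bounds

Fix $0<\theta_1<\theta_2<\infty$. Let $b:[1,\infty)\to(0,\infty)$ be nonincreasing, tend to zero, and be regularly varying with index $-r\le0$. Let $\mathcal Q$ be the class of continuous, strictly increasing functions $q:(0,\infty)\to(0,\infty)$ which satisfy (1) with $\theta\in(\theta_1,\theta_2)$ and $|\eta|\le b$. Let $\mathcal Q_1$ be the subclass where $q(1)=1$. This is the class of Mercadier and Soulier [2011], except that monotonicity is strict and is required only for the actual value of $\theta$. For either class $\mathcal C$, put

$$R_n(\mathcal C)=\inf_{\hat\theta_n}\sup_{q\in\mathcal C}\mathbb E_q|\hat\theta_n-\theta|,\qquad b_n=b(w_n^2/2).$$

Clearly $R_n(\mathcal Q_1)\le R_n(\mathcal Q)$. All the results below also hold along subsequences.

**Theorem 2.1.** *For any correlation matrices with $w_n\to\infty$, $\ \liminf_n R_n(\mathcal Q_1)/b_n\ge1$.*

Since $w_n^2\le2\log n$, no such copula improves on $b(\log n)$.

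A second obstruction is that a shift of all the $Z_i$ may be mistaken for a change in $\theta$. For invertible $\Sigma_n$ and $r>1/2$, define

$$\sigma_n^2=\frac1{\mathbf 1^T\Sigma_n^{-1}\mathbf 1}=\min_{\sum a_i=1}a^T\Sigma_na,\qquad t_n=\frac{\sigma_n}{w_nb_n},\qquad C_r=\min_{v>1}\frac{v+v^{2r}}{v-1}.$$

Thus $\sigma_n^2$ is the variance of the best linear unbiased estimator of a common mean. Note that $C_r>2$ and $C_1=3+2\sqrt2$.

**Theorem 2.2.** *Let $r>1/2$ and let $\Sigma_n$ be invertible. If $\liminf_n t_n\ge t>0$, then*

$$\liminf_{n\to\infty}\frac{R_n(\mathcal Q)}{b_n}\ge1+2(2r-1)\,\bar\Phi\Big(\frac{2r}{\theta_2t}\Big)>1.$$

*If $t_n\to\infty$, then $\liminf_nR_n(\mathcal Q)/b_n\ge C_r$.*

For singular matrices, the larger constant can occur even in the normalized class.

**Proposition 2.3.** *Let $n=2^d$, let $g_0,\dots,g_d$ be independent standard Gaussian variables, and let*

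$$Z_u=2^{-1/2}\Big(g_0+d^{-1/2}\sum_{j=1}^du_jg_j\Big),\qquad u\in\{-1,1\}^d.$$

*If $r>1$, then $\liminf_{d\to\infty}R_n(\mathcal Q_1)/b_n\ge C_r$.*

## 3 Rank based estimates of the Weibull tail index

The order statistics of $Z$ may have fluctuations of order one. These produce errors of order $1/w_n$ in estimates based on log-spacings, which is too much when $r>1/2$. We remove them under the assumption that, for some fixed $\tau\in(0,1)$,

$$\Sigma_n-\tau I\ \text{ is positive semidefinite.}\tag{2}$$

No decay of the correlations is required.

Let $\Pi$ be the vector of ranks of $Z$, which is also that of $X$. Let $Z'$ be a conditionally independent draw from the law of $Z$ given $\Pi$. Then $Z'$ has the same law and the same ranks as $Z$, and it can be simulated from the data.

**Theorem 3.1.** *Let $\tau,\epsilon\in(0,1)$. There exist $c>0$ and $n_0$, depending only on $\tau$ and $\epsilon$, such that for $n\ge n_0$ and every correlation matrix satisfying (2), the following hold with probability at least $1-n^{-c}$.*

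*(a) Every subinterval of $[-(1-\epsilon)w_n,(1-\epsilon)w_n]$ of length $n^{-c}$ contains some $Z_i$.*

*(b) For all $i,j$ such that $|Z_i|\vee|Z_j|\le(1-\epsilon)w_n$,*

$$|(Z_i-Z_j)-(Z_i'-Z_j')|\le n^{-c}.$$

It remains to choose an origin for $Z'$. Define $z_0>0$ by $\Lambda(z_0)=1$. In the class $\mathcal Q_1$, we have $X_i>1$ if and only if $Z_i>z_0$. With $i_0$ the index of the smallest observation exceeding $1$, we set

$$\hat Z_i=Z_i'-Z_{i_0}'+z_0.\tag{3}$$

In the class $\mathcal Q$, call a deterministic sequence of vectors $a\in\mathbb R^n$ *admissible* if $\sum a_i=1$ and $\sum|a_i|=n^{o(1)}$. For such weights we set

$$\hat Z_i=Z_i'-a^TZ'.\tag{4}$$

Let $i(x)$ be the index of the smallest $\hat Z_i$ exceeding $xw_n$. For $0<x<x'<1$, define

$$\hat\theta_{x,x'}(u)=\frac{\log X_{i(x')}-\log X_{i(x)}}{\log\Lambda(x'w_n+u)-\log\Lambda(xw_n+u)}.\tag{5}$$

When the origin is known accurately enough, we take $u=0$. Otherwise we choose $u$ so that two such estimates agree.

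**Theorem 3.2.**

*(i) If $\sqrt x\,b(x)\to\infty$, then $\limsup_nR_n(\mathcal Q)/b_n\le1$ for any correlation matrices with $w_n\to\infty$.*

*(ii) Under (2), $\limsup_nR_n(\mathcal Q_1)/b_n\le1$.*

*(iii) Under (2), if some admissible weights satisfy $a^T\Sigma_na=o(w_n^2b_n^2)$, then $\limsup_nR_n(\mathcal Q)/b_n\le1$.*

*(iv) Under (2), if $r>1/2$, then $\limsup_nR_n(\mathcal Q)/b_n\le C_r$.*

Together with Section 2, this gives exact constants.

**Corollary 3.3.** *If $\sqrt x\,b(x)\to\infty$, then $R_n(\mathcal Q_1)\sim R_n(\mathcal Q)\sim b_n$. Under (2), for every $r\ge0$,*

$$R_n(\mathcal Q_1)\sim b(w_n^2/2).$$

*Under (2), for $r>1/2$, we have $R_n(\mathcal Q)\sim C_rb_n$ if $t_n\to\infty$. Under (2), for $r>1/2$, if the weights $\sigma_n^2\Sigma_n^{-1}\mathbf 1$ are admissible, then $R_n(\mathcal Q)\sim b_n$ if and only if $t_n\to0$.*

*Remark 1.* The weights $\sigma_n^2\Sigma_n^{-1}\mathbf 1$ are admissible whenever they are nonnegative, in particular when all the rows of $\Sigma_n$ have the same sum.

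*Remark 2.* The upper bounds use the knowledge of $\Sigma_n$, whereas the lower bounds hold a fortiori without it. We do not determine the constant for $\mathcal Q$ when $t_n$ has a finite positive limit, nor in general when $r=1/2$. Without (2), our only upper bound is (i).

## 4 Strongly dependent samples

*Example 1.* Let all the correlations equal $\rho\in(0,1)$, so that the empirical distribution function is inconsistent. Then (2) holds, $w_n^2\sim2(1-\rho)\log n$ and $\sigma_n^2\to\rho$. Hence

$$R_n(\mathcal Q_1)\sim(1-\rho)^{-r}b(\log n).$$

The risk over $\mathcal Q$ is asymptotically the same if $r<1/2$, and $C_r$ times larger if $r>1/2$.

*Example 2.* Let the sample consist of $n^{\alpha+o(1)}$ independent clusters of equal size, with $0<\alpha<1$ and correlation $\rho\in(0,1)$ within clusters. This is the two-level generalized random energy model, see Bovier and Kurkova [2004]. The ratio $w_n/\sqrt{2\log n}$ tends to

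$$\gamma=\begin{cases}1&\text{if }\rho\le\alpha,\\ \sqrt{\rho\alpha}+\sqrt{(1-\rho)(1-\alpha)}&\text{if }\rho>\alpha.\end{cases}$$

Theorem 3.2(iii) applies with equal weights, so both risks are equivalent to $\gamma^{-2r}b(\log n)$. Clustering costs nothing at first order as long as $\rho\le\alpha$.

For stationary sequences, the threshold can be read from the correlation function.

**Corollary 4.1.** *Let $\Sigma_n=(\rho(|i-j|))_{i,j\le n}$, where the sequence $\rho$ is positive, convex, slowly varying and decreases to zero, with $\rho(0)=1$ and $1-2\rho(1)+\rho(2)>0$. Let $r>1/2$. Then $R_n(\mathcal Q_1)\sim b(\log n)$, and*

$$R_n(\mathcal Q)\sim b(\log n)\iff\frac{\rho(n)}{b^2(\log n)\log n}\to0.$$

*If this ratio tends to infinity, then $R_n(\mathcal Q)\sim C_r\,b(\log n)$.*

*Example 3.* Take $b(x)=1/x$ in Corollary 4.1. The constant for $\mathcal Q$ equals one exactly under Berman's condition $\rho(n)\log n\to0$. It equals $3+2\sqrt2$ when $\rho(n)\log n\to\infty$.

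## 5 Proofs

Theorem 2.1 uses the two-point construction of Mercadier and Soulier [2011], with a different splicing point. Conditioning latent Gaussian variables on their ranks comes from the rank likelihood of Pettitt [1982] and Hoff [2007]. The proof of Theorem 3.1 combines this conditioning with Gaussian integration by parts, as in Stein [1981]. The use of two thresholds in Theorem 3.2(iv) is akin to the generalized jackknife of Gomes et al. [2000].

We write $w=w_n$, and $\varphi$ for the standard Gaussian density. We first recall three results.

**Lemma 5.1** (Boucheron et al. [2013], Theorem 5.8). *If $M$ is the maximum of a centered Gaussian vector with variances at most one, then $\mathbb P(|M-\mathbb EM|>t)\le2e^{-t^2/2}$.*

**Lemma 5.2** (Sudakov–Fernique; Adler and Taylor [2007], Theorem 2.2.3). *If $U,V$ are centered Gaussian vectors with $\mathbb E(U_i-U_j)^2\le\mathbb E(V_i-V_j)^2$ for all $i,j$, then $\mathbb E\max U_i\le\mathbb E\max V_i$.*

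**Lemma 5.3** (Brascamp and Lieb [1976], Theorem 5.1). *If $G$ has the law $\mathbf N(m,I)$ conditioned on a convex set of positive measure, then $\operatorname{var}(u^TG)\le|u|^2$ for every vector $u$.*

Exponential tilts of such a law have the same form. The log-Laplace transform of $u^TG$ therefore has second derivative at most $|u|^2$, and

$$\mathbb P(|u^TG-\mathbb Eu^TG|>t)\le2e^{-t^2/(2|u|^2)}.\tag{6}$$

Adding an index $j$ to $\{1,\dots,j-1\}$ raises the expected maximum by at most $\mathbb E(Z_j-Z_1)_+<1$. So for each $y\in[0,1]$ there is a deterministic set $A$ such that

$$\Big|\mathbb E\max_{i\in A}Z_i-yw\Big|\le1.\tag{7}$$

Finally, put $\kappa=\Lambda'/\Lambda$ and $\psi(z)=\log(z\kappa(z))$. Mills' expansion gives $\Lambda'(z)=z+1/z+O(z^{-3})$ and $\Lambda(z)=z^2/2+O(\log z)$ as $z\to\infty$. Since $\psi'=1/z+(\Lambda'-z)-\Lambda'/\Lambda$, we obtain

$$\lim_{z\to\infty}z\kappa(z)=2,\qquad|\psi'(z)|\le Cz^{-5/2}\quad(z\ge z_0/2).\tag{8}$$

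By regular variation, $b(\Lambda(xw))/b_n\to x^{-2r}$, locally uniformly in $x>0$.

### 5.1 Proof of Theorem 2.1

Fix $\epsilon>0$ and $\theta_0\in(\theta_1,\theta_2)$. Put $s_*=\Lambda((1+\epsilon)w)$ and $\delta=b(s_*)$. Define

$$q_\pm(s)=s^{\theta_0}\{1\vee(s/s_*)\}^{\pm\delta}.$$

These functions have indices $\theta_0\pm\delta$ and bias functions $\mp\delta\mathbf 1_{[1,s_*]}$, so they belong to $\mathcal Q_1$ for large $n$. They produce the same observations on the event $\{\max Z_i\le(1+\epsilon)w\}$, whose probability tends to one by Lemma 5.1. The two risks of any estimator thus sum to at least $2\delta(1-o(1))$. Since $\delta\sim(1+\epsilon)^{-2r}b_n$, it suffices to let $\epsilon\to0$. $\square$

### 5.2 Proofs of Theorem 2.2 and Proposition 2.3

Let $r>1/2$ and fix $\theta_0\in(\theta_1,\theta_2)$. Define

$$\mathcal K=\Big\{(\mu,\alpha):\ \sup_{v\ge1}v^{-2r}|\alpha v-\mu|<1\Big\}.$$

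**Lemma 5.4.** *Let $(\mu,\alpha)\in\mathcal K$ and $\beta\in\{0,1/z_0\}$. Put $m=-\alpha wb_n/\theta_0$ and $f(z)=(1-\beta m)z+m$. For large $n$ there exists $q\in\mathcal Q$, with index $\theta=\theta_0+\mu b_n$, such that with probability tending to one*

$$X_i=\Lambda(f(Z_i))^{\theta_0}\quad\text{for all }i.$$

*If $\beta=1/z_0$, then $q\in\mathcal Q_1$.*

*Proof.* Since $r>1/2$, we have $m\to0$. Choose $\epsilon>0$ such that the supremum defining $\mathcal K$ remains less than one when taken over $v\ge1/(1+\epsilon)$. Set $q(\Lambda(z))=\Lambda(f(z))^{\theta_0}$ for $z\le(1+\epsilon)w$, and extend $q$ continuously by a multiple of $s^\theta$. Then $q$ is strictly increasing, and the identity for the $X_i$ follows from Lemma 5.1. If $\beta=1/z_0$, then $f(z_0)=z_0$, so $q(1)=1$.

It remains to check that $|\eta|\le b$ at the points $\Lambda(z)$, $z_0\le z\le(1+\epsilon)w$. There $f(z)=z(1+O(m))$ uniformly, so (8) gives

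$$\frac{\theta+\eta(\Lambda(z))}{\theta_0}=\frac{f'(z)\kappa(f(z))}{\kappa(z)}=\Big(1-\frac m{f(z)}\Big)e^{\psi(f(z))-\psi(z)}=1-\frac mz+O\Big(\frac{m^2}z+\frac{|m|}{z^{3/2}}\Big).$$

With $v=w/z$, this reads

$$\eta(\Lambda(z))=b_n\{\alpha v-\mu+O(v|m|+vz^{-1/2})\}.\tag{9}$$

In particular $|\eta(\Lambda(z))|\le Cb_nv$.

Fix $p\in(1,2r)$. Since $\Lambda(z)\le Cz^2$ on $[z_0,\infty)$, Potter's bounds [Bingham et al., 1987, Theorem 1.5.6] give $b(\Lambda(z))\ge cb_nv^p$ for large $v$. This settles the case $v>V$, for a large fixed $V$. For $v\le V$, the remainder in (9) tends to zero and $b(\Lambda(z))/b_n\to v^{2r}$, both uniformly. The choice of $\epsilon$ concludes the proof. $\square$

Let $P_\alpha$ be the law of $(\Lambda(f(Z_i))^{\theta_0})_{i\le n}$, which does not depend on $\mu$. Consider finitely many points $(\mu_j,\alpha_j)\in\mathcal K$, $1\le j\le J$, and an estimator $\hat\theta_n$. We may truncate $U=(\hat\theta_n-\theta_0)/b_n$ to a bounded interval containing the $\mu_j$. Lemma 5.4 then yields

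$$\frac{R_n(\mathcal C)}{b_n}\ge\inf_U\frac1J\sum_{j=1}^J\int|U-\mu_j|\,dP_{\alpha_j}-o(1),\tag{10}$$

with $\mathcal C=\mathcal Q$ if $\beta=0$ and $\mathcal C=\mathcal Q_1$ if $\beta=1/z_0$. Write $\omega(\alpha)=\int dP_\alpha\wedge dP_{-\alpha}$ and fix $\gamma\in(0,1)$.

*Two points.* By the definition of $C_r$, we have $-1\le(C_r-1)v-C_r\le v^{2r}$ for $v\ge1$. Hence $\pm\gamma(C_r,C_r-1)\in\mathcal K$. For these points the average in (10) is at least

$$\gamma C_r\,\omega(\gamma(C_r-1)).\tag{11}$$

*Four points.* Since $1+2r(v-1)\le v^{2r}$, the points $\pm\gamma(2r+1,2r)$ and $\pm\gamma(2r-1,2r)$ belong to $\mathcal K$. With $B=[\gamma(2r-1),\gamma(2r+1)]$,

$$|U-\gamma(2r+1)|+|U-\gamma(2r-1)|=2\gamma+2\operatorname{dist}(U,B).$$

Moreover $\operatorname{dist}(U,B)+\operatorname{dist}(U,-B)\ge2\gamma(2r-1)$. So the average in (10) is at least

$$\gamma\{1+(2r-1)\,\omega(2r\gamma)\}.\tag{12}$$

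For Theorem 2.2, take $\beta=0$. Then $\omega(\alpha)$ is the overlap of the laws $\mathbf N(\pm m\mathbf 1,\Sigma_n)$, that is

$$\omega(\alpha)=2\bar\Phi(|m|/\sigma_n)=2\bar\Phi\big(|\alpha|/(\theta_0t_n)\big).$$

The two assertions follow from (12) and (11), on letting $\gamma\to1$ and $\theta_0\to\theta_2$ after $n\to\infty$.

For Proposition 2.3, take $\beta=1/z_0$. Here $w^2=d/\pi$. Applying $f$ to all the $Z_u$ amounts to replacing $g$ by $(1-\beta m)g+(\sqrt2m,0,\dots,0)$. The Kullback–Leibler divergence between these two Gaussian laws is $O(dm^2)=O(w^4b_n^2)$, which tends to zero because $r>1$. Thus $\omega(\alpha)\to1$, and (11) gives the result. $\square$

### 5.3 Proof of Theorem 3.1

By (2), we can write $Z=Y+\sqrt\tau\,W$ with $Y=(\Sigma_n-\tau I)^{1/2}g$, where $(g,W)$ is standard Gaussian in $\mathbb R^{2n}$. Jensen's inequality gives $w\ge\sqrt\tau\,\mathbb E\max W_i$, so

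$$c\log n\le w^2\le2\log n.$$

We say that an event holds *with high probability* (w.h.p.) if its complement has probability at most $n^{-c}$ for some $c>0$ and all large $n$. Constants may depend on $\tau$ and on the other fixed parameters, but never on $\Sigma_n$.

Almost surely there are no ties. Each value of $\Pi$ corresponds to a convex cone for $(g,W)$, so (6) applies conditionally on $\Pi$.

The idea is to sum the $W_i$ over the $k$ largest observations. By (6), this sum is known from the ranks up to an error of order $\sqrt k$. By integration by parts, it is proportional to the local density of points at the $k$-th largest value. The ranks therefore reveal the spacings.

Fix a deterministic set $A\subset\{1,\dots,n\}$ and define

$$N(z)=\sum_{i\in A}\mathbf 1_{\{Z_i>z\}},\qquad S(z)=\tau^{-1/2}\sum_{i\in A}W_i\mathbf 1_{\{Z_i>z\}}.$$

Since $\mathbb E[W_1\mathbf 1_{\{W_1>u\}}]=\varphi(u)$, their conditional expectations given $Y$ are

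$$\nu(z)=\sum_{i\in A}\bar\Phi\Big(\frac{z-Y_i}{\sqrt\tau}\Big),\qquad p(z)=\tau^{-1/2}\sum_{i\in A}\varphi\Big(\frac{z-Y_i}{\sqrt\tau}\Big)=-\nu'(z).$$

Let $S_k$ be the sum of $\tau^{-1/2}W_i$ over the indices of the $k$ largest $Z_i$, $i\in A$. Thus $S(z)=S_{N(z)}$. Put $\hat S_k=\mathbb E[S_k\mid\Pi]$ and $l=\log n$.

**Lemma 5.5.** *With high probability, for all $|z|\le w$,*

$$|N(z)-\nu(z)|+|\hat S_{N(z)}-p(z)|\le l^2\sqrt{1+\nu(z)}.$$

*Proof.* W.h.p. $\max|W_i|\le3\sqrt l$. Replacing the factor $W_i$ in $S(z)$ by $W_i\mathbf 1_{\{|W_i|\le3\sqrt l\}}$ changes the conditional mean by $o(1)$. Given $Y$, the truncated terms are independent, bounded by $C\sqrt l$, and have total variance at most $Cl\nu(z)$. Bernstein's inequality therefore gives, for each $z$, with probability $1-O(n^{-4})$,

$$|N(z)-\nu(z)|\le Cl\sqrt{1+\nu(z)},\qquad|S(z)-p(z)|\le Cl^{3/2}\sqrt{1+\nu(z)},\tag{13}$$

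where $S$ stands for the truncated sum. Hence w.h.p. (13) holds, for the original sum, on a grid of $[-w,w]$ with mesh at most $n^{-2}$ and $O(wn^2)$ points.

Between consecutive grid points, $\nu$ and $p$ vary by $O(1/n)$ and $N$ is monotone. The variation of $S$ is at most $C\sqrt l$ times that of $N$. So (13) extends to all $|z|\le w$, with a larger $C$.

Given $\Pi$, the variable $S_k$ is a linear form in $(g,W)$ of norm $\sqrt{k/\tau}$. By (6), w.h.p. $|S_k-\hat S_k|\le l\sqrt k$ for all $k$. Since (13) implies $N(z)\le Cl(1+\nu(z))$, the lemma follows. $\square$

Call an interval $I=[\alpha w,\beta w]$, with fixed $-1\le\alpha<\beta\le1$, *good* if there are $c>0$ and functions $T_1,\dots,T_n$ of $\Pi$ such that, w.h.p.,

- every subinterval of $I$ of length $n^{-c}$ contains some $Z_i$;
- $|Z_i-Z_j-(T_i-T_j)|\le n^{-c}$ whenever $Z_i,Z_j\in I$.

**Lemma 5.6.** *Suppose that, for some deterministic set $A$ and some $c>0$, w.h.p.*

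$$p(z)\ge n^{2c}\sqrt{1+\nu(z)}\quad\text{for all }z\in I.\tag{14}$$

*Then $I$ is good.*

*Proof.* By Lemmas 5.1 and 5.2, w.h.p. $\max|Y_i|\le2w$. Then $|(\log p)'|\le3w/\tau$ on $I$. Put $h=n^{-c}$ and let $[z,z+h]\subset I$. On this interval $p=p(z)(1+O(wh))$. Lemma 5.5 and (14) give

$$N(z)-N(z+h)=hp(z)\{1+O(l^2h)\}.$$

This is positive, which proves the first property.

Every integer $k$ with $N(z+h)<k\le N(z)$ equals $N(z')$ for some $z'\in[z,z+h]$. Lemma 5.5 and (14), applied at $z'$, give $\hat S_k=p(z)\{1+O(l^2h)\}$. Therefore

$$\sum_{N(z+h)<k\le N(z)}\frac1{\hat S_k}=h\{1+O(l^2h)\},\tag{15}$$

uniformly in $z$, and all the terms are positive.

For every $i\le n$, define $T_i=-\sum_{k=1}^{N(Z_i)}1/\hat S_k$, with the convention $1/0=0$. This is a function of $\Pi$. If $Z_j<Z_i$ lie in $I$, cut $[Z_j,Z_i]$ into intervals of length $h$ and one shorter piece. By (15) and positivity, the shorter piece contributes at most $2h$. Summing (15) over the others yields

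$$T_i-T_j=Z_i-Z_j+O(wl^2h).$$

Thus $I$ is good, with exponent $c/2$. $\square$

The set $A$ can now be adapted to the level under consideration.

**Lemma 5.7.** *For each $x\in(-1,1)$ there is a good interval $[\alpha w,\beta w]$ with $\alpha<x<\beta$, where $\alpha$ and $\beta$ depend only on $x$ and $\tau$.*

*Proof.* For $x=0$, take $A=\{1,\dots,n\}$ and $I=[-\sqrt\tau w/4,\sqrt\tau w/4]$. By Markov's inequality, w.h.p. at least half of the $Y_i$ belong to $I$. Then, on $I$,

$$p(z)\ge\tfrac n2\varphi(w/2)\ge cn^{3/4}.$$

Since $\nu\le n$, (14) holds.

Now let $0<x<1$ and put $\lambda=(1+\tau/2)^{-1/2}<1$. Choose $y<1$ and $\gamma>0$ such that

$$\lambda y+2\gamma<x<y-2\gamma.$$

Take $A$ as in (7) and $I=[(\lambda y+2\gamma)w,(y-2\gamma)w]$. For $i\ne j$, since $\mathbb E(Y_i-Y_j)^2\le4$,

$$\mathbb E(Z_i-Z_j)^2=\mathbb E(Y_i-Y_j)^2+2\tau\ge\lambda^{-2}\,\mathbb E(Y_i-Y_j)^2.$$

By Lemma 5.2, $\mathbb E\max_AY_i\le\lambda\,\mathbb E\max_AZ_i$. By Lemma 5.1, w.h.p.

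$$\max_AY_i\le(\lambda y+\gamma)w,\qquad\max_AZ_i>(y-\gamma)w.$$

For any $z$ we have $\mathbb P(\max_AZ_i\le z\mid Y)\ge1-\nu(z)$, and hence $\mathbb P(\nu(z)<1/2)\le2\,\mathbb P(\max_AZ_i\le z)$. So w.h.p. $\nu((y-\gamma)w)\ge1/2$.

For $z\ge(\lambda y+2\gamma)w$ and $i\in A$, we have $z-Y_i\ge\gamma w$. The inequality $\varphi(u)\ge u\bar\Phi(u)$ then gives

$$-\nu'(z)=p(z)\ge\gamma w\,\nu(z).$$

Integrating up to $(y-\gamma)w$ shows that $p\ge\nu\ge e^{\gamma^2w^2}/2$ on $I$, for large $n$. Since $w^2\ge c\log n$, (14) holds.

The case $x<0$ follows by considering $-Z$, which has the same law as $Z$ and the reversed ranks. $\square$

To glue these intervals together, we need a rough comparison of $Z$ and $Z'$.

**Lemma 5.8.** *For each $\delta>0$, w.h.p. $\max_i|Z_i-Z_i'|\le4\delta w$.*

*Proof.* The variables $\mu_i=\mathbb E[Z_i\mid\Pi]$ are ordered as the $Z_i$, and $\mathbb E(\max\mu_i-\min\mu_i)=2w$. Group the indices according to the value of $\lfloor\mu_i/(\delta w)\rfloor$. The groups are functions of $\Pi$, and their expected number is at most $2/\delta+2$.

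By (6), w.h.p. the indices of highest and lowest rank in every group satisfy $|Z_i-\mu_i|\le\delta w$. By monotonicity, all indices then satisfy $|Z_i-\mu_i|\le2\delta w$. The same holds for $Z'$, with the same $\mu_i$. $\square$

We can now conclude. By Lemma 5.7 and compactness, there are finitely many good intervals and a $\delta>0$ with the following property: for every $|z|\le(1-\epsilon)w$, one of them contains $[z-6\delta w,z+6\delta w]$. This proves (a).

Since $(Z',\Pi)$ has the law of $(Z,\Pi)$, these intervals are good for $Z'$ with the same $T_i$. Let $|Z_i|\vee|Z_j|\le(1-\epsilon)w$ and $|Z_i-Z_j|\le2\delta w$. By Lemma 5.8, the four values $Z_i,Z_j,Z_i',Z_j'$ lie in a common good interval. Hence $Z_i-Z_j$ and $Z'_i-Z'_j$ are both within $n^{-c}$ of $T_i-T_j$. By (a), any two indices as in (b) are joined by a chain of at most $2/\delta+1$ such pairs. This proves (b), after decreasing $c$. $\square$

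### 5.4 Proof of Theorem 3.2

All estimators are projected on $[\theta_1,\theta_2]$ and are set to $\theta_1$ when undefined. Events of probability $o(b_n)$ can thus be discarded. Since $b_n\ge w^{-2r-1}$ for large $n$, this covers probabilities $O(e^{-cw})$ and $O(n^{-c})$. The randomization through $Z'$ can be removed by taking the conditional expectation given $X$, which does not increase the risk. All bounds below are uniform in $q$.

We use the following consequence of (1). For $z_0\le z<z'$,

$$\log\frac{q(\Lambda(z'))}{q(\Lambda(z))}=(\theta+e)\log\frac{\Lambda(z')}{\Lambda(z)},\qquad|e|\le b(\Lambda(z)).\tag{16}$$

#### 5.4.1 Arbitrary correlation matrices

Fix $\epsilon\in(0,1/4)$ and take $A$ as in (7) with $y=1-\epsilon$. Put $M=\max_iZ_i$, $M_A=\max_AZ_i$ and $w_A=\mathbb EM_A$. Define

$$\hat\theta_n=\frac{\log\max_iX_i-\log\max_AX_i}{\log\Lambda(w)-\log\Lambda(w_A)}.$$

The denominator has a positive limit. By Lemma 5.1, we may assume that both maxima are within $\epsilon w/4$ of their means. Then (8) and (16) give

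$$|\hat\theta_n-\theta|\le b\big(\Lambda((1-2\epsilon)w)\big)+\frac{C_\epsilon}w\big(|M-w|+|M_A-w_A|\big).$$

The last term has expectation $O(1/w)$, which is $o(b_n)$ when $\sqrt x\,b(x)\to\infty$. Letting $\epsilon\to0$ proves (i).

#### 5.4.2 The constant one under (2)

Fix $0<x<x'<1$ and $0<\epsilon<1-x'$. Put $\xi=0$ in case (3) and $\xi=a^TZ$ in case (4). We claim that w.h.p.

$$\hat Z_i=Z_i-\xi+O(n^{-c})\quad\text{whenever }|Z_i|\le(1-\epsilon)w.\tag{17}$$

In case (3), Theorem 3.1(a) gives $Z_{i_0}=z_0+O(n^{-c})$, and (17) follows from Theorem 3.1(b). In case (4),

$$Z_i-\xi-\hat Z_i=\sum_ja_j\{(Z_i-Z_j)-(Z_i'-Z_j')\}.$$

The indices with $|Z_j|\le(1-\epsilon)w$ contribute at most $n^{-c}\sum|a_j|$. W.h.p. all coordinates of $Z$ and $Z'$ are bounded by $2w$ in absolute value. The other indices then contribute at most $8w\sum|a_j|\mathbf 1_{\{|Z_j|>(1-\epsilon)w\}}$, whose expectation is polynomially small by admissibility. Markov's inequality proves (17), with a smaller $c$.

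We may assume that $\operatorname{var}(\xi)\le1$, since equal weights achieve this. We may therefore discard the event $\{|\xi|>\sqrt w\}$. The $\hat Z_i$ are ordered as the $Z_i$, so (17) and Theorem 3.1(a) give

$$Z_{i(x)}=xw+\xi+O(n^{-c}),\qquad Z_{i(x')}=x'w+\xi+O(n^{-c}).$$

The denominator of (5) tends to $2\log(x'/x)$, uniformly in $|u|\le2\sqrt w$. Hence (16) yields

$$\hat\theta_{x,x'}(\xi)=\theta+e,\qquad|e|\le(x^{-2r}+o(1))\,b_n.\tag{18}$$

Moreover, by (8), uniformly in $|u|\le2\sqrt w$,

$$\frac d{du}\log\hat\theta_{x,x'}(u)=\frac{v+o(1)}w,\qquad v=\frac{1/x-1/x'}{\log(x'/x)}\in\Big[\frac1{x'},\frac1x\Big].\tag{19}$$

It follows that

$$|\hat\theta_{x,x'}(0)-\theta|\le(x^{-2r}+o(1))\,b_n+C|\xi|/w.$$

The last term vanishes in (ii) and has expectation $o(b_n)$ in (iii). Letting $x\to1$ proves both statements.

#### 5.4.3 The constant $C_r$

Use (4) with equal weights and fix $0<x_2<x_2'<x_1<x_1'<1$. Let $\hat\theta^{(j)}(u)$, $e_j$ and $v_j$ be the quantities in (5), (18) and (19) for the pair $(x_j,x_j')$. Then $v_1<v_2$.

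On $|u|\le2\sqrt w$, the function $\log\hat\theta^{(2)}(u)-\log\hat\theta^{(1)}(u)$ has derivative $(v_2-v_1+o(1))/w$. Its value at $\xi$ is $(e_2-e_1)/\theta+o(b_n)$. Since $|\xi|\le\sqrt w$ and $wb_n\to0$, it has a unique zero $\hat\xi$ in this range, and

$$\frac{\hat\xi-\xi}w=\frac{e_1-e_2}{\theta(v_2-v_1)}+o(b_n).$$

Take $\hat\theta_n=\hat\theta^{(1)}(\hat\xi)$. By (18) and (19),

$$\hat\theta_n-\theta=e_1+\theta v_1\frac{\hat\xi-\xi}w+o(b_n)=\frac{v_2e_1-v_1e_2}{v_2-v_1}+o(b_n).$$

Therefore

$$\limsup_{n\to\infty}\frac{R_n(\mathcal Q)}{b_n}\le\frac{v_2x_1^{-2r}+v_1x_2^{-2r}}{v_2-v_1}.$$

Let $x_1,x_1'\to1$ and $x_2,x_2'\to1/v$, where $v>1$. The right-hand side tends to $(v+v^{2r})/(v-1)$. Minimizing over $v$ proves (iv). $\square$

### 5.5 Proof of Corollary 4.1

Let $n\ge2$. The sequence $f(k)=(\rho(k)-\rho(n))_+$ is convex and vanishes for $k\ge n$. Hence

$$f(k)=\sum_{j=1}^nc_j(j-k)_+,\qquad c_j=f(j-1)-2f(j)+f(j+1)\ge0,$$

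with $c_1=1-2\rho(1)+\rho(2)>0$. Each sequence $(j-|k|)_+$ is the autocovariance of a moving sum of $j$ independent variables. Thus $\Sigma_n-c_1I-\rho(n)\mathbf 1\mathbf 1^T$ is positive semidefinite. This gives (2) and $\sigma_n^2\ge\rho(n)$. For equal weights, Karamata's theorem gives $a^T\Sigma_na\sim\rho(n)$, so $\sigma_n^2\sim\rho(n)$.

For fixed $k$, Lemma 5.2 compares $Z_k,Z_{2k},\dots$ with independent variables of variance $1-\rho(k)$. It yields $\liminf_nw_n^2/(2\log n)\ge1-\rho(k)$. Letting $k\to\infty$ gives $w_n^2\sim2\log n$. Therefore

$$b_n\sim b(\log n),\qquad t_n^2\sim\frac{\rho(n)}{2\,b^2(\log n)\log n}.$$

The corollary now follows from Theorems 2.1 and 3.2, with equal weights, and from Theorem 2.2 applied along subsequences. $\square$

## References

- Robert Adler and Jonathan Taylor. *Random Fields and Geometry*. Springer, 2007.
- Jan Beirlant, Christel Bouquiaux, and Bas Werker. Semiparametric lower bounds for tail index estimation. *J. Statist. Plann. Inference*, 136:705–729, 2006.
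- Simeon Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 35:502–516, 1964.
- Nicholas Bingham, Charles Goldie, and Jozef Teugels. *Regular Variation*. Cambridge University Press, 1987.
- Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- Anton Bovier and Irina Kurkova. Derrida's generalised random energy models 1: models with finitely many hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.*, 40:439–480, 2004.
- Herm Jan Brascamp and Elliott Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.
- Jean Diebolt, Laurent Gardes, Stéphane Girard, and Armelle Guillou. Bias-reduced estimators of the Weibull tail-coefficient. *Test*, 17:311–331, 2008.
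- Holger Drees. Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.*, 26:434–448, 1998.
- Holger Drees. Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli*, 9:617–657, 2003.
- Stéphane Girard. A Hill type estimator of the Weibull tail-coefficient. *Comm. Statist. Theory Methods*, 33:205–234, 2004.
- M. Ivette Gomes, M. João Martins, and Manuela Neves. Alternatives to a semi-parametric estimator of parameters of rare events: the jackknife methodology. *Extremes*, 3:207–229, 2000.
- Peter Hoff. Extending the rank likelihood for semiparametric copula estimation. *Ann. Appl. Stat.*, 1:265–283, 2007.
- Peter Hoff, Xiaoyue Niu, and Jon Wellner. Information bounds for Gaussian copulas. *Bernoulli*, 20:604–622, 2014.
- Cécile Mercadier and Philippe Soulier. Optimal rates of convergence in the Weibull model based on kernel-type estimators. Preprint hal-00565628v1, 2011.
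- Yash Mittal and Donald Ylvisaker. Limit distributions for the maxima of stationary Gaussian processes. *Stochastic Process. Appl.*, 3:1–18, 1975.
- Anthony Pettitt. Inference for the linear model using a likelihood based on ranks. *J. Roy. Statist. Soc. Ser. B*, 44:234–243, 1982.
- Charles Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151, 1981.
- Assaf Zeevi and Peter Glynn. Estimating tail decay for stationary sequences via extreme values. *Adv. in Appl. Probab.*, 36:198–226, 2004.
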